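\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\JC}{\mathrm{JC}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\vtheta}{{\bm{\theta}}}
\newcommand{\vxi}{{\bm{\xi}}}
\newcommand{\ve}{{\bm{e}}}
\newcommand{\vg}{{\bm{g}}}
\newcommand{\vtg}{{\tilde{\bm{g}}}}
\newcommand{\vs}{{\bm{s}}}
\newcommand{\vy}{{\bm{y}}}
\newcommand{\vz}{{\bm{z}}}
\newcommand{\mH}{{\bm{H}}}
\newcommand{\mI}{{\bm{I}}}
\newcommand{\mM}{{\bm{M}}}
\newcommand{\mP}{{\bm{P}}}
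\newcommand{\mPhi}{{\bm{\Phi}}}

\title{Proving the Cross-Curvature Formula via Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block-gradient method may let each block see none, some, or all of the updates made earlier in the same sweep.
The Main Theorem of \citet{zhu2026cross} measures the effect of this choice: relative to the simultaneous update, the loss after one step of size $\eta$ changes by $\eta^2$ times a sum of cross-curvatures, up to $\cO(\eta^3)$.
We prove this formula with one application of the chain rule, along a path that joins the two updates.
The argument needs no auxiliary lemma and no expansion of the fresh gradients, and the rest of the theorem is Taylor's formula for an ordinary gradient step.
The diagonal Hessian blocks never enter the comparison, so it remains valid for objectives on which neither loss has a second-order expansion.
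We also give short proofs of the two multi-step theorems of the same paper.
\end{abstract}

\section{Introduction}

Many training algorithms split the parameters into blocks, such as the layers of a network or the two factors of a low-rank adapter, and take a gradient step in each block.
The \emph{Jacobi} (JC) method computes all these steps at the current iterate.
The \emph{Gauss--Seidel} (GS) method computes them in turn, and each block sees the steps already taken.
Hybrid schemes lie between the two.
Which scheme ends the sweep with the lower loss?

Classical theory compares JC and GS through their convergence rates on linear systems \citep{young1971}, and the theory of coordinate descent supplies worst-case rates for nonlinear objectives \citep{wright2015}.
\citet{zhu2026cross} answer the question at a given iterate, with gradient $\vg$ and Hessian $\mH$: letting block $i$ see the new value of block $j$ adds $\eta^2\vg_i^\top\mH_{ij}\vg_j$ to the loss, up to $\cO(\eta^3)$.
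Their proof is already short.
It consists of three nested expansions in $\eta$.
The block displacements are expanded and substituted into an expansion of the fresh gradients, which is substituted into a second-order expansion of the loss.
Subtracting the corresponding expansion for JC then cancels every explicit term but one.

We compute the surviving term directly.
We hold $\eta$ fixed and vary \emph{how much of the fresh information is used}, showing each block only a fraction $t$ of the displacements it is entitled to see.
This gives JC at $t=0$ and the given scheme at $t=1$.
The derivative of the loss in $t$ is exactly the claimed sum, except that its factors are evaluated at points within $\cO(\eta)$ of the iterate.
The paper contains the following:
\begin{itemize}
\item A proof of the full Main Theorem of \citet{zhu2026cross}, for every acyclic delay pattern and under the original hypotheses (Theorem~\ref{thm:main}). The whole proof is in Appendix~\ref{app:main}.
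\item An explicit remainder for the loss gap, obtained from the same derivative without assuming that the diagonal Hessian blocks exist (Corollary~\ref{cor:weak}).
\item Short proofs of their loss recursion and cumulative comparison (Theorems~\ref{thm:recursion} and~\ref{thm:cumulative}), which show that the quadratic term of the latter can be absorbed into its remainder.
\end{itemize}

\section{Related Work}

\paragraph{Expansions in the step size.}
Delay patterns, cross-curvature, Theorems~\ref{thm:main}--\ref{thm:cumulative} and Corollary~\ref{cor:gs} are due to \citet{zhu2026cross}.
Theirs is the only earlier proof for general patterns that we know of.
For two blocks, \citet{rosca2021} derive modified differential equations for simultaneous and alternating updates with $\cO(\eta^3)$ local error, including the case of a common loss.
The cross-Hessian term appears there, again by Taylor expansion of the alternating step.

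\paragraph{Coordinate descent methods.}
For cyclic descent with scalar blocks, \citet[proof of Lemma~4.1]{sun2015} use the mean value theorem to express the difference between stale and fresh gradients exactly, through a triangular matrix of Hessian entries at intermediate points.
They bound its norm to obtain a complexity estimate.
Equation~(\ref{eq:defect}) below is a block version of their identity.

\paragraph{Interpolation between iterative methods.}
The accelerated overrelaxation method of \citet{hadjidimos1978} is a continuous family of linear iterations containing JC and GS.
For minimax problems, \citet[Equation~(5)]{lee2024} interpolate between simultaneous and alternating gradient descent--ascent, and then extrapolate to obtain a faster method.
For two blocks our path is theirs, with ascent replaced by descent.
Comparing two quantities by differentiating along an interpolation is itself a standard technique, known in probability as the smart path method \citep{talagrand2011}.
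Our multi-step argument uses two more standard devices: writing a gradient difference with an averaged Hessian \citep{polyak1987}, and summing propagated local errors \citep{hairer1993}.

\medskip
These works use families of updates to design algorithms, and mean value identities to bound rates.
Our observation is that a suitable family yields the signed loss gap in one differentiation.
With more than two blocks, the useful choice is to keep the displacements of the original scheme fixed along the path.
Then $t$ does not propagate from block to block, and the derivative involves no recursion.

\section{Preliminaries}

\subsection{Block-Coordinate Optimization}

Let $\vtheta=(\vtheta_1,\ldots,\vtheta_N)\in\RR^d$ be the current iterate, split into $N$ blocks, and let $[N]=\{1,\ldots,N\}$.
Norms are Euclidean for vectors and spectral for matrices.
For a loss $\cL$, we write $\nabla_i\cL$ for its gradient in block $i$ and $\nabla^2_{ij}\cL$ for the derivative of $\nabla_i\cL$ in block $j$.
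Their values at $\vtheta$ are $\vg_i$ and $\mH_{ij}$, the blocks of $\vg$ and $\mH$.

Unless stated otherwise, we assume with \citet{zhu2026cross} that near $\vtheta$ the loss is twice continuously differentiable and has a Lipschitz Hessian.
In particular, its gradient is Lipschitz near $\vtheta$, and Taylor's formula reads
\begin{equation}
\cL(\vtheta+\vs)=\cL(\vtheta)+\vg^\top\vs+\tfrac12\vs^\top\mH\vs+\cO(\|\vs\|^3).
\label{eq:taylor}
\end{equation}
The remainder is at most $\rho\|\vs\|^3/6$ in absolute value if the Hessian is $\rho$-Lipschitz on the segment from $\vtheta$ to $\vtheta+\vs$.

\subsection{Update Schemes and Delay Patterns}

\begin{definition}[Delay Pattern; \citealp{zhu2026cross}]
A \emph{delay pattern} $\cS\subseteq[N]\times[N]$ lists the pairs $(i,j)$ for which the gradient of block $i$ is computed with the new value of block $j$.
It is \emph{acyclic} if some ordering of the blocks puts $j$ before $i$ whenever $(i,j)\in\cS$.
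\end{definition}

Let $\mP_i$ be the projection that keeps the blocks $j$ with $(i,j)\in\cS$ and sets the others to zero.
One step of scheme $\cS$ with learning rate $\eta>0$ is
\begin{equation}
\vtheta_\cS^+=\vtheta-\eta\vtg,
\qquad
\vtg_i=\nabla_i\cL(\vtheta-\eta\mP_i\vtg),\quad i\in[N].
\label{eq:scheme}
\end{equation}
For acyclic $\cS$, these equations give the \emph{fresh gradients} $\vtg_i$ explicitly, one after another.
The points $\vtheta-\eta\mP_i\vtg$ are the \emph{intermediate states}.
The empty pattern is JC, with $\vtheta_\JC^+=\vtheta-\eta\vg$, and the pattern $\{(i,j):i>j\}$ is GS.

\section{The Main Theorem}

This section states and discusses the results. Appendices~\ref{app:one} and~\ref{app:multi} prove them.

\subsection{Main Result}

\begin{theorem}[Main Theorem of \citealp{zhu2026cross}]
\label{thm:main}
Let $\cS$ be acyclic, and put $c_{ij}=\vg_i^\top\mH_{ij}\vg_j$ and $\cC_\cS=\sum_{(i,j)\in\cS}c_{ij}$.
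For all sufficiently small $\eta>0$,
\begin{align}
\cL(\vtheta_\JC^+)&=\cL(\vtheta)-\eta\|\vg\|^2+\frac{\eta^2}{2}\vg^\top\mH\vg+\cO(\eta^3),
\label{eq:jc}\\
\cL(\vtheta_\cS^+)&=\cL(\vtheta)-\eta\|\vg\|^2+\frac{\eta^2}{2}\vg^\top\mH\vg+\eta^2\cC_\cS+\cO(\eta^3),
\label{eq:s}
\end{align}
and
\begin{equation}
\boxed{\cL(\vtheta_\cS^+)-\cL(\vtheta_\JC^+)=\eta^2\cC_\cS+\cO(\eta^3).}
\label{eq:gap}
\end{equation}
\end{theorem}

In matrix form, $\cC_\cS=\vg^\top\mM_\cS\vg$, where $\mM_\cS$ has blocks $\mH_{ij}$ for $(i,j)\in\cS$ and zeros elsewhere.
Read from right to left, the three factors of $c_{ij}$ are the three links of a chain rule.
Block $j$ moves against $\vg_j$, the step of block $i$ responds through $\mH_{ij}$, and the loss responds to that step through $\vg_i$.
The first two links each carry a factor $-\eta$.
Appendix~\ref{app:main} turns this reading into the proof.

\begin{remark}[Comparison with the original proof]
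\citet{zhu2026cross} first prove $\vtg=\vg-\eta\mM_\cS\vg+\cO(\eta^2)$ (their Lemma~1), then derive Equation~(\ref{eq:s}) by substitution, and reach Equation~(\ref{eq:gap}) last.
We obtain Equation~(\ref{eq:gap}) first, from an exact identity in which $\eta^2$ is already factored out.
There are no powers of $\eta$ to collect and no terms to cancel.
Their lemma is not needed, since the only estimate we require of $\vtg$ is that it is bounded.
\end{remark}

\begin{corollary}[GS vs.\ JC Criterion; \citealp{zhu2026cross}]
\label{cor:gs}
Let $\cC_{\mathrm{cross}}=2\sum_{i<j}c_{ij}$. A full GS sweep in any order satisfies
\[
\cL(\vtheta_\GS^+)-\cL(\vtheta_\JC^+)=\frac{\eta^2}{2}\cC_{\mathrm{cross}}+\cO(\eta^3).
\]
Hence, for small $\eta$, GS has the lower loss if $\cC_{\mathrm{cross}}<0$, and JC does if $\cC_{\mathrm{cross}}>0$.
\end{corollary}

Our proof of Equation~(\ref{eq:gap}) never forms $\vg^\top\mH\vg$, so it uses less smoothness than the theorem assumes.

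\begin{corollary}[Only Cross-Curvature Is Needed]
\label{cor:weak}
Let $\cS$ be acyclic.
On the open ball of radius $r$ about $\vtheta$, assume only that $\cL$ is differentiable, that $\nabla\cL$ is $L$-Lipschitz and bounded in norm by $G$, and that $\nabla^2_{ij}\cL$ exists and is $\rho$-Lipschitz for each $(i,j)\in\cS$.
If $\eta\sqrt N\,G<r$, then
\[
\bigl|\cL(\vtheta_\cS^+)-\cL(\vtheta_\JC^+)-\eta^2\cC_\cS\bigr|
\le|\cS|\sqrt N\,G^2(2L^2+\rho G)\,\eta^3 .
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Multi-Step Dynamics}

Now run JC and an acyclic scheme $\cS$ for $K\ge1$ steps from a common point, producing iterates $\vtheta_\JC^k$ and $\vtheta_\cS^k$.
Put
\[
\Delta\vtheta^k=\vtheta_\cS^k-\vtheta_\JC^k,\qquad
\Delta\cL^k=\cL(\vtheta_\cS^k)-\cL(\vtheta_\JC^k).
\]
The quantities $\vg_\JC^k,\mH_\JC^k$ are evaluated at $\vtheta_\JC^k$, and $\vg_\cS^k,\mM_\cS^k$ at $\vtheta_\cS^k$.
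We use the assumption of \citet{zhu2026cross}, without their requirement of a third derivative.

\begin{assumption}
\label{ass:reg}
We have $\eta K\le T$.
Both trajectories and all intermediate states lie in an open convex set $\Omega$ on which $\cL$ is twice continuously differentiable, $\|\nabla\cL\|\le G$, $\|\nabla^2\cL\|\le L$, and $\nabla^2\cL$ is $\rho$-Lipschitz.
\end{assumption}

Under this assumption, implied constants depend only on $G,L,\rho,N,T$.

\begin{theorem}[Loss Recursion; \citealp{zhu2026cross}]
\label{thm:recursion}
Under Assumption~\ref{ass:reg}, for $0\le k<K$,
\[
\Delta\cL^{k+1}
=(\vg_\JC^{k+1})^\top\bigl[(\mI-\eta\mH_\JC^k)\Delta\vtheta^k+\eta^2\mM_\cS^k\vg_\cS^k\bigr]
+\tfrac12(\Delta\vtheta^k)^\top\mH_\JC^k\Delta\vtheta^k+\cO(\eta^3).
\]
\end{theorem}

This predicts the next gap from the current parameter difference. The proof is in Appendix~\ref{app:recursion}.

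\subsection{Cumulative Loss Difference}

\begin{theorem}[Cumulative Comparison; \citealp{zhu2026cross}]
\label{thm:cumulative}
Let $\mPhi_{K,m}=(\mI-\eta\mH_\JC^{K-1})\cdots(\mI-\eta\mH_\JC^{m})$, with $\mPhi_{K,K}=\mI$, and define
\[
\vz_K=\eta^2\sum_{m=0}^{K-1}\mPhi_{K,m+1}\mM_\cS^m\vg_\cS^m,
\qquad
b_K=\eta^2\sum_{m=0}^{K-1}(1+\eta L)^{K-1-m}\|\mM_\cS^m\vg_\cS^m\|.
\]
Under Assumption~\ref{ass:reg},
\begin{align*}
\Delta\cL^K&=(\vg_\JC^K)^\top\vz_K+\tfrac12\vz_K^\top\mH_\JC^K\vz_K+\cO(K\eta^3),\\
|\Delta\cL^K|&\le Gb_K+\tfrac L2b_K^2+\cO(K\eta^3).
\end{align*}
\end{theorem}

The proof, in Appendix~\ref{app:cumulative}, has the same form as the one-step proof: write the gap exactly as a sum of products, and move each factor by $\cO(\eta)$.
It uses no second-order expansion of the loss, and it shows that both statements remain true with their quadratic terms deleted.

\section{An Example}

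Take two scalar blocks, $\cS=\{(2,1)\}$, $\vtheta=(0,0)$, and
\[
\cL(a,b)=a+b+ab+h(a),\qquad h(0)=h'(0)=0.
\]
Then $\vg=(1,1)$ and $\cC_\cS=1$.
The two updates are $(-\eta,-\eta)$ and $(-\eta,-\eta+\eta^2)$, so
\[
\cL(\vtheta_\JC^+)=-2\eta+\eta^2+h(-\eta),
\qquad
\cL(\vtheta_\cS^+)-\cL(\vtheta_\JC^+)=\eta^2-\eta^3 .
\]
With $h=0$, this shows that the order of the remainder in Equation~(\ref{eq:gap}) is sharp.

Now let $h(a)=a^2\sin\log|a|$ for $a\ne0$.
The derivative $h'$ is Lipschitz, because it is continuous and $h''(a)=\sin\log|a|+3\cos\log|a|$ is bounded for $a\neq0$.
Thus Corollary~\ref{cor:weak} applies.
Both losses contain the term $\eta^2\sin\log\eta$, so neither has a second-order expansion in $\eta$.
The gap formula holds here although there are no expansions to subtract.

\section{Conclusion and Future Work}

To leading order, $\eta^2\cC_\cS$ is the derivative of the loss with respect to the amount of fresh information that the blocks use.
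Computing this derivative proves the one-step comparison and identifies the second derivatives on which it depends.
A natural next step is to try the same path on stochastic or adaptive updates, for which expansions in the step size are more cumbersome.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the One-Step Results}
\label{app:one}

\subsection{The Main Theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By acyclicity, Equation~(\ref{eq:scheme}) builds $\vtg$ from $\eta$ by finitely many continuous operations, so $\vtg$ is bounded for small $\eta$.
The path
\[
\vy_i(t)=\vtheta_i-\eta\,\nabla_i\cL(\vtheta-t\eta\mP_i\vtg),\qquad i\in[N],\quad 0\le t\le1,
\]
runs from $\vy(0)=\vtheta_\JC^+$ to $\vy(1)=\vtheta_\cS^+$.
By the chain rule,
\begin{equation}
\frac{d}{dt}\cL(\vy(t))
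=\eta^2\sum_{(i,j)\in\cS}
\nabla_i\cL(\vy(t))^\top\,
\nabla^2_{ij}\cL(\vtheta-t\eta\mP_i\vtg)\,
\underbrace{\nabla_j\cL(\vtheta-\eta\mP_j\vtg)}_{\vtg_j}.
\label{eq:key}
\end{equation}
All three evaluation points are $\vtheta+\cO(\eta)$, uniformly in $t$, and $\nabla\cL$ and $\nabla^2\cL$ are Lipschitz near $\vtheta$.
Each summand is therefore $c_{ij}+\cO(\eta)$, and integrating over $t$ gives Equation~(\ref{eq:gap}).
Equation~(\ref{eq:jc}) is Taylor's formula~(\ref{eq:taylor}) with $\vs=-\eta\vg$, and adding the two gives Equation~(\ref{eq:s}).
\end{proof}

\subsection{The corollaries}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:gs}]
For $i\ne j$, the pattern of a full sweep contains exactly one of $(i,j)$ and $(j,i)$.
Since $c_{ij}=c_{ji}$, it has $\cC_\cS=\cC_{\mathrm{cross}}/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Let $\delta=\eta\sqrt N\,G<r$, and take the blocks in update order.
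If the earlier fresh gradients have norm at most $G$, then the next intermediate state is within $\delta$ of $\vtheta$, so the next fresh gradient also has norm at most $G$.
Hence all the points $\vtheta-t\eta\mP_i\vtg$, and then also $\vy(t)$, are within $\delta$ of $\vtheta$.

Equation~(\ref{eq:key}) still holds, because $t\mapsto\vtheta-t\eta\mP_i\vtg$ moves only blocks in which $\nabla_i\cL$ has continuous partial derivatives.
The three factors of a summand, and their values at $\vtheta$, have norms at most $G$, $L$, $G$.
They differ from those values by at most $L\delta$, $\rho\delta$, $L\delta$.
Replacing them one at a time shows that the summand is within $(2L^2G+\rho G^2)\delta$ of $c_{ij}$.
Sum over $\cS$ and integrate.
\end{proof}

\section{Proofs of the Multi-Step Results}
\label{app:multi}

Throughout, Assumption~\ref{ass:reg} holds.
We use $\eta\le T$, $K\eta^2\le T\eta$ and $\|\mM_\cS^k\|\le|\cS|L$ without comment.

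\subsection{An exact formula for the trajectory difference}

Let $\ve^k=\vtheta_\cS^{k+1}-(\vtheta_\cS^k-\eta\vg_\cS^k)$.
This is $\vy(1)-\vy(0)$ for the path based at $\vtheta=\vtheta_\cS^k$, so
\begin{equation}
\ve_i^k=\eta^2\sum_{j:(i,j)\in\cS}\int_0^1
\nabla^2_{ij}\cL(\vtheta-t\eta\mP_i\vtg)\,\nabla_j\cL(\vtheta-\eta\mP_j\vtg)\,dt .
\label{eq:defect}
\end{equation}
The evaluation points lie in $\Omega$ by convexity, and they are within $\eta\sqrt N\,G$ of $\vtheta_\cS^k$.
Therefore
\begin{equation}
\ve^k=\eta^2\bigl(\mM_\cS^k\vg_\cS^k+\cO(\eta)\bigr).
\label{eq:defect2}
\end{equation}

Put $\bar\mH^k=\int_0^1\nabla^2\cL(\vtheta_\JC^k+t\Delta\vtheta^k)\,dt$, so that $\vg_\cS^k-\vg_\JC^k=\bar\mH^k\Delta\vtheta^k$.
Let $\bar\mPhi_{k,m}=(\mI-\eta\bar\mH^{k-1})\cdots(\mI-\eta\bar\mH^m)$, with $\bar\mPhi_{k,k}=\mI$.
Subtracting the two updates and using $\Delta\vtheta^0=0$ gives the exact identities
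\begin{equation}
\Delta\vtheta^{k+1}=(\mI-\eta\bar\mH^k)\Delta\vtheta^k+\ve^k,
\qquad
\Delta\vtheta^k=\sum_{m=0}^{k-1}\bar\mPhi_{k,m+1}\ve^m .
\label{eq:exact}
\end{equation}
A product of at most $K$ matrices of norm at most $1+\eta L$ has norm at most $e^{LT}$.
Since $\ve^m=\cO(\eta^2)$, the second identity shows that, for $k\le K$,
\begin{equation}
\Delta\vtheta^k=\cO(\eta),\qquad\text{and hence}\qquad\bar\mH^k=\mH_\JC^k+\cO(\eta).
\label{eq:close}
\end{equation}

\subsection{The loss recursion}
\label{app:recursion}

\begin{proof}[Proof of Theorem~\ref{thm:recursion}]
Taylor's formula at $\vtheta_\JC^{k+1}$ and Equation~(\ref{eq:close}) give
\[
\Delta\cL^{k+1}=(\vg_\JC^{k+1})^\top\Delta\vtheta^{k+1}
+\tfrac12(\Delta\vtheta^{k+1})^\top\mH_\JC^{k+1}\Delta\vtheta^{k+1}+\cO(\eta^3).
\]
By Equations~(\ref{eq:defect2})--(\ref{eq:close}), $\Delta\vtheta^{k+1}$ equals the square bracket in the theorem up to $\cO(\eta^3)$, which accounts for the linear term.
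In the quadratic term, the index $k+1$ can be lowered to $k$ at a cost of $\cO(\eta^3)$, because $\Delta\vtheta^k=\cO(\eta)$, $\Delta\vtheta^{k+1}-\Delta\vtheta^k=\cO(\eta^2)$ and $\|\mH_\JC^{k+1}-\mH_\JC^k\|\le\rho G\eta$.
\end{proof}

\subsection{The cumulative comparison}
\label{app:cumulative}

\begin{proof}[Proof of Theorem~\ref{thm:cumulative}]
By the mean value theorem and Equation~(\ref{eq:exact}), there is a point $\vxi$ on the segment from $\vtheta_\JC^K$ to $\vtheta_\cS^K$ with
\[
\Delta\cL^K=\sum_{m=0}^{K-1}\nabla\cL(\vxi)^\top\bar\mPhi_{K,m+1}\ve^m .
\]
Equation~(\ref{eq:close}) gives $\nabla\cL(\vxi)=\vg_\JC^K+\cO(\eta)$.
It also gives $\bar\mPhi_{K,m+1}=\mPhi_{K,m+1}+\cO(\eta)$, since replacing one factor $\mI-\eta\bar\mH^k$ by $\mI-\eta\mH_\JC^k$ changes the product by $\cO(\eta^2)$, and there are fewer than $K$ factors.
With Equation~(\ref{eq:defect2}), the $m$th summand is thus $\eta^2(\vg_\JC^K)^\top\mPhi_{K,m+1}\mM_\cS^m\vg_\cS^m+\cO(\eta^3)$, and
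\[
\Delta\cL^K=(\vg_\JC^K)^\top\vz_K+\cO(K\eta^3).
\]
Since $\|\vz_K\|\le b_K$, this proves both statements without their quadratic terms.
Finally $b_K=\cO(K\eta^2)$, so those terms are $\cO(K^2\eta^4)=\cO(K\eta^3)$ and may be added.
\end{proof}

\end{document}
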